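\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\allowdisplaybreaks
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\one}{\boldsymbol{1}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Importance sampling a union of cut sets: the worst case variance
under optimal weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ALOE importance sampler studied by Owen, Maximov and Chertkov estimates
the probability of a union of $J$ events by mixing the $J$ conditional
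distributions. Its relative variance per draw is at most about $J/4$.
We determine how far better mixture weights can lower that bound when the
inputs are independent and discrete, and every event fixes some inputs at
values that each have probability at most $\theta<1$. Formulas in disjunctive
normal form and cut set models of reliability are examples.
For fixed $\theta$, the worst case relative variance under the best weights
has exact order $J^{2-1/s}(\log J)^{-1/(2s)}$, where
$\theta^{2s}+(1-\theta)^s=1$, however rare the union is.
For fair bits, $2^s$ is the golden ratio and the power of $J$ is about $0.5596$.
The lower bound comes from $k$-out-of-$d$ systems. It extends to every adaptive
estimator that draws from the conditional distributions and is unbiased for all
input distributions having the given event probabilities. If $\theta$ may approach
one, then no such estimator improves on the ALOE bound in the worst case.
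For fixed $\theta$ we also find the worst case order of every moment beyond the
first, and a pilot algorithm of polynomial cost whose weights attain the variance rate.
\end{abstract}

\section{Introduction}

This paper is about the best variance that mixture importance sampling can
guarantee for the probability $\mu$ of a union of events $H_1,\dots,H_J$.
Such a sampler picks the event $H_j$ with probability $\alpha_j$, draws the input
$\bsx$ given $H_j$, and averages a likelihood ratio over $n$ draws.
The usual choice, which dates from \cite{kl83}, makes $\alpha_j$ proportional to
$P_j=\pr(H_j)$. \cite{omc} name that sampler ALOE and prove, for arbitrary events, that
its coefficient of variation satisfies
\begin{align}\label{eq:omc}
n\,\cv^2\le \frac{J+J^{-1}-2}4.
\end{align}
They remark that the worst case can arise in enumeration problems of the kind
treated by Karp and Luby. We ask whether it survives there once the weights
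are chosen well.

The standard problems of that kind have independent discrete inputs
$x_1,\dots,x_d$, and each event prescribes some of them:
\begin{align}\label{eq:model}
\mu=\pr\bigl(\cup_{j=1}^JH_j\bigr),\qquad
H_j=\{x_i=v_{ij}\ \text{for all}\ i\in I_j\}.
\end{align}
We call the problem \emph{$\theta$-bounded} if $0<\pr(x_i=v_{ij})\le\theta$
for all $j$ and all $i\in I_j$.
Counting the solutions of a formula in disjunctive normal form (DNF) is a
$1/2$-bounded problem. In reliability, $I_j$ is a cut set, $H_j$ says that all of its
components have failed, and $\theta$ is the largest component failure probability.
See \cite{hss} for an application to networks.

Section~\ref{sec:main} states the answer. For fixed $\theta<1$, Theorem~\ref{thm:main}
shows that the worst case of $n\,\cv^2$ under optimal weights is, up to constant factors,
\begin{align}\label{eq:rate}
\frac{J^{2-1/s}}{(\log J)^{1/(2s)}},\qquad\text{where}\quad\theta^{2s}+(1-\theta)^s=1.
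\end{align}
The constants do not depend on $d$, on the sizes of the cut sets or on $\mu$.
The power of $J$ is about $0.56$ for DNF counting and $0.22$ for $\theta=0.01$.
Weights computed from the $P_j$ alone cannot beat order $J$, but a pilot
sample of polynomial size reaches~\eqref{eq:rate}.
Section~\ref{sec:upper} develops the upper bound.
Section~\ref{sec:lower} gives the matching examples. It also extends the lower bound
to adaptive estimators that draw conditionally on the $H_j$ and are unbiased for
every input distribution with the same $P_j$. Within that class, \eqref{eq:omc} is
exactly optimal for every $J\ge2$ if $\theta$ is unrestricted.
Section~\ref{sec:discussion} describes some limitations, and the longer proofs are in
the appendix. The rest of this section reviews related work.

We know of no earlier $o(J)$ variance bound for these samplers that holds over all
$\theta$-bounded problems, even for DNF counting.
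\cite{heowen} tune mixture weights by convex optimization. Our question is how large the
optimal value can be. \cite{alr} study estimators that split the union according to the
first event that occurs, a device also used by \cite{kl83}. They prove bounded relative
error for a fixed number of events. \cite{blnrw} show that order $J/\epsilon^2$ oracle
queries are needed to estimate the volume of a general union to relative
error $\epsilon$, matching the algorithm of \cite{klm}. That count includes membership
tests. Here, as in~\eqref{eq:omc}, we count draws.

The closest work in method is on DNF sparsification. For fair bits and
$|I_j|\le w$, the results of \citet[Lemma 2.12 and Corollary 2.18]{lwz} give
$\sum_jQ_j^{2b/(1+b)}\le(4/b)^w$ for $0<b<1$, where $Q_j$ is the probability that $H_j$ is
the first event to occur. From them and from \cite{lz} we take the idea of
comparing $Q_j$ with a probability under a random partial assignment.
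To obtain~\eqref{eq:rate} we need a bound that is relative to $\mu$ and loses only
a constant factor. It uses three classical tools: an inequality from reliability theory
\citep{bem}, the weighted form of the set-pair argument \citep{bollobas,tuza},
and edge isoperimetry, which we strengthen in Lemma~\ref{lem:iso}.

\section{Independent inputs}\label{sec:main}

Let $\bsx=(x_1,\dots,x_d)$ have independent components, each taking finitely many
values, and let $p$ be its probability mass function. The events are those
of~\eqref{eq:model}, and repeats are allowed. We mostly keep the notation of \cite{omc}.
For $u\subseteq1{:}J=\{1,\dots,J\}$ put $H_u=\cup_{j\in u}H_j$, and let $H=H_{1:J}$.
The indicator of $H_j$ is $H_j(\bsx)$, the number of events that occur is
$S(\bsx)=\sum_jH_j(\bsx)$, and the union bound is $\bar\mu=\sum_jP_j$.

The distribution of $\bsx$ given $H_j$ is $q_j(\bsx)=p(\bsx)H_j(\bsx)/P_j$.
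For positive weights $\alpha_j$ that sum to one, let $q_\alpha=\sum_j\alpha_jq_j$.
Independent draws $\bsx_i\sim q_\alpha$ give the unbiased estimate
\begin{align}\label{eq:est}
\hat\mu_\alpha=\frac1n\sum_{i=1}^nY_\alpha(\bsx_i),\qquad
Y_\alpha(\bsx)=\frac{p(\bsx)}{q_\alpha(\bsx)}
=\biggl(\,\sum_{j=1}^J\frac{\alpha_jH_j(\bsx)}{P_j}\biggr)^{-1}.
\end{align}
ALOE is the case $\alpha_j=P_j/\bar\mu$. For $t>1$, the relative $t$'th moment of one draw is
\begin{align}\label{eq:moment}
M_t(\alpha)=\e_{q_\alpha}\bigl((Y_\alpha/\mu)^t\bigr)
=\mu^{-t}\sum_{\bsx\in H}p(\bsx)Y_\alpha(\bsx)^{t-1}\ge1,
\end{align}
so that $n\,\cv(\hat\mu_\alpha)^2=M_2(\alpha)-1$. For fixed $\theta$ define
$$M_t^*(J)=\sup\,\inf_\alpha M_t(\alpha),$$
with the supremum over all $\theta$-bounded problems having $J$ events, in any dimension.
Repeating an event does not change the available mixtures, so $M_t^*$ is nondecreasing.
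Throughout, $C$ is a positive constant that depends only on $\theta$ and $t$
and may change from line to line.

\begin{theorem}\label{thm:main}
Fix $0<\theta<1$ and $t>1$. Let $s\in(1/t,1)$ be the unique root of
$\theta^{ts}+(1-\theta)^s=1$, and put
$$R_t(J)=J^{t-1/s}(\log J)^{-1/(2s)}.$$
Then for all $J\ge2$,
\begin{align}\label{eq:clean}
M_t^*(J)\le J^{t-1/s}
\end{align}
and
\begin{align}\label{eq:sharp}
R_t(J)/C\le M_t^*(J)\le C\,R_t(J).
\end{align}
The lower bound holds with the same $C$ if the supremum is restricted to problems with
$\mu\le\mu_0$, for any $\mu_0>0$.
\end{theorem}
\begin{proof}
Section~\ref{sec:upper} has the upper bounds and Section~\ref{sec:kofd} has the lower bound.
\end{proof}

For $t=2$ and $\theta=1/2$, the number $2^s$ is the golden ratio $\phi=(1+\sqrt5)/2$.
Every DNF with $J$ terms therefore has
$\inf_\alpha M_2(\alpha)\le J^{2-\log2/\log\phi}$, and no smaller power will do.

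A variance can be dominated by values too rare to matter at modest accuracy.
Letting $t$ decrease to one gives the sample size needed for consistency.

\begin{theorem}\label{thm:fixed}
Fix $0<\theta<1$ and let
$$\beta=\frac{(1-\theta)\log(1-\theta)}{\theta\log\theta+(1-\theta)\log(1-\theta)}.$$
If $b>\beta$, then every sequence of $\theta$-bounded problems with $J\to\infty$ has weights
for which $\hat\mu_\alpha/\mu\to1$ in probability whenever $n\ge J^b$.
If $0<b<\beta$, then there is such a sequence on which $\hat\mu_\alpha/\mu\to0$ in
probability, for every choice of weights, whenever $n\le J^b$.
\end{theorem}
\begin{proof}
This is proved in the appendix.
\end{proof}

Table~\ref{tab:exponents} lists both exponents. For DNF counting, the threshold in
Theorem~\ref{thm:fixed} is $J^{1/2}$.

\begin{table}[t]\centering
\begin{tabular}{lcccc}
\toprule
$\theta$ & $s$ & $2-1/s$ & $\beta$ & $J^{2-1/s}$ at $J=10^6$\\
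\midrule
$0.9$   & $0.806$ & $0.76$ & $0.71$ & $3.6\times10^4$\\
$0.5$   & $0.694$ & $0.56$ & $0.50$ & $2.3\times10^3$\\
$0.1$   & $0.605$ & $0.35$ & $0.29$ & $120$\\
$0.01$  & $0.562$ & $0.22$ & $0.18$ & $21$\\
$0.001$ & $0.544$ & $0.16$ & $0.13$ & $9.4$\\
\bottomrule
\end{tabular}
\caption{\label{tab:exponents}
Rounded exponents for the variance ($t=2$) and for consistency.
At $J=10^6$ the bound~\eqref{eq:omc} is about $2.5\times10^5$.}
\end{table}

\subsection{Choosing the weights}

The weights have to reflect how the events overlap. Let $x_1,\dots,x_{J+2}$ be
independent Bernoulli$(\theta)$ variables. Single out an index $k$, and take
$$H_k=\{x_k=x_{J+2}=1\},\qquad H_j=\{x_j=x_{J+1}=1\},\quad j\ne k.$$
Every $P_j$ equals $\theta^2$, whichever $k$ is used, and $\mu\le2\theta$.
Given a rule that computes $\alpha$ from the $P_j$, choose $k$ with $\alpha_k\le1/J$.
The set $H_k\cap\{x_{J+1}=0\}$ has probability $\theta^2(1-\theta)$, and $Y_\alpha\ge J\theta^2$ on it.
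Then~\eqref{eq:moment} gives $M_2(\alpha)\ge J\theta^2(1-\theta)/4$.
In particular, ALOE has worst case order $J$ for every $\theta$.

The following pilot algorithm learns enough about the overlaps. It has one parameter, an
integer $K\ge1$.
\begin{enumerate}
\item Relabel the events by a uniformly random permutation.
\item Draw $j$ with probability $P_j/\bar\mu$ and then draw $\bsx\sim q_j$. Test the events
in a fresh random order until one is found that contains $\bsx$. Keep $\bsx$ if that event has
index $j$. Repeat this step until $K$ points have been kept.
\item Let $N_j$ be the number of kept points in $H_j\setminus H_{1:(j-1)}$.
\item Return
$\displaystyle\alpha_j=\frac1{2J}+\frac{\sqrt{P_jN_j}}{2\sum_k\sqrt{P_kN_k}}$.
\end{enumerate}
Step 2 is a version of the coverage trial of \cite{klm}.

\begin{theorem}\label{thm:pilot}
Fix $0<\theta<1$ and let $\sigma\in(0,1)$ solve $\theta^{1+\sigma}+(1-\theta)^\sigma=1$.
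On any $\theta$-bounded problem with $J\ge2$ events, the pilot makes at most $2KJ$ event
tests and $KJ$ conditional draws in expectation, and its weights satisfy
$$\e\bigl(M_2(\alpha)^{1/2}\bigr)\le C\bigl(R_2(J)+JK^{\sigma-1}\bigr)^{1/2}.$$
\end{theorem}
\begin{proof}
This is proved in the appendix.
\end{proof}

By Markov's inequality, a pilot with $K\ge J^{1/(1-\sigma)}$ gives $M_2(\alpha)\le CR_2(J)$ with
probability at least $0.99$. For fair bits, $\sigma=\log_2(3/2)$ and $K\ge J^{1.07}$ is already
enough. The size of the pilot does not depend on $\mu$ or on the accuracy wanted.

\section{Upper bounds}\label{sec:upper}

The sets $H_j\setminus H_{1:(j-1)}$ partition $H$. Call their probabilities $Q_j$.
On the $j$'th of them $Y_\alpha\le P_j/\alpha_j$, and so
\begin{align}\label{eq:firsthit}
M_t(\alpha)\le\sum_{j=1}^Jz_j\alpha_j^{1-t},\qquad\text{where}\quad z_j=\frac{Q_jP_j^{t-1}}{\mu^t}.
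\end{align}
Taking $\alpha_j\propto z_j^{1/t}$, or approaching that choice if some $z_j$ vanish, yields
\begin{align}\label{eq:neyman}
\inf_\alpha M_t(\alpha)\le\biggl(\,\sum_{j=1}^Jz_j^{1/t}\biggr)^t.
\end{align}
This holds for every ordering of the events.

\subsection{Thinned inputs}

We bound the $z_j$ by comparing the system with a more reliable one.
Let $V_i$ be the set of values that the events prescribe for $x_i$, and write
$\theta_{iv}=\pr(x_i=v)\le\theta$ for $v\in V_i$. Introduce a blank value $*$ that meets no
prescription. For $c\ge1$, let $\pr_c$ be the product distribution on
$\prod_i(V_i\cup\{*\})$ with
$$\pr_c(x_i=v)=\lambda_{iv}=\theta_{iv}^c,\quad v\in V_i,$$
and with the remaining probability on $*$. Its expectation is $\e_c$.
Under $\pr_1$ the events have their original joint distribution, and in general
$\pr_c(H_j)=P_j^c$.

A set $U$ is \emph{increasing} if filling in a blank of a point in $U$ always gives a point
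in $U$. Each $H_u$ is increasing. So is any section of an increasing set, obtained by fixing
some of the coordinates. Define
$$a(c)=\frac{\log(1-\theta^c)}{\log(1-\theta)},\qquad\text{so that}\quad\theta^c+(1-\theta)^{a(c)}=1.$$
This function is smooth, positive and strictly decreasing, with $a(1)=1$ and $a(ts)=s$.

\begin{lemma}\label{lem:thin}
If $U$ is increasing and $c\ge1$, then
$$\pr_c(U)\le\pr_1(U)^c\qquad\text{and}\qquad1-\pr_c(U)\ge(1-\pr_1(U))^{a(c)}.$$
\end{lemma}
\begin{proof}
This is proved in the appendix.
\end{proof}

When every $V_i$ has one element, these bounds follow from the inequality behind the closure
theorem of \cite{bem}, applied to a system and to its dual. See also \citet[Chapter 4]{bp}.
We need larger $V_i$ because a DNF can use both values of a bit.

Conditioning on $H_j$ fixes the coordinates in $I_j$ and leaves the others alone.
For $j\notin u$ we may apply the second bound of Lemma~\ref{lem:thin} to the
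resulting section of $H_u$, getting
\begin{align}\label{eq:cell}
\pr_c(H_j\setminus H_u)\ge P_j^c\biggl(\frac{\pr(H_j\setminus H_u)}{P_j}\biggr)^{a(c)}.
\end{align}
Take $u=1{:}(j-1)$ and sum over $j$. The first bound of the lemma then shows that
\begin{align}\label{eq:sum}
\sum_{j=1}^JP_j^{c-a(c)}Q_j^{a(c)}\le\pr_c(H)\le\mu^c.
\end{align}
At $c=ts$ this reads $\sum_jz_j^s\le1$. Since $ts>1$, H\"older's inequality gives
$\sum_jz_j^{1/t}\le J^{1-1/(ts)}$. Together with~\eqref{eq:neyman}, that proves~\eqref{eq:clean}.

\subsection{The logarithmic factor}

The remaining factor comes from varying $c$. We will see that, on average over $c$,
there is little probability on points where only one event occurs and that event is much rarer
than $H$. To make this uniform in $\mu$ we use an isoperimetric inequality.

Fix $c>1$ and a nonempty increasing set $U$. Coordinate $i$ is \emph{pivotal} at $\bsx\in U$ if
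blanking $x_i$ moves $\bsx$ out of $U$. For $\bsx\in U$ put
$$h_U(\bsx)=\sum_{i\ \mathrm{pivotal}}\log(1/\lambda_{ix_i}),\qquad
\Delta_U(\bsx)=h_U(\bsx)+\log\pr_c(U).$$
The edge isoperimetric inequality for biased measures (see \citealp{kk}) has the form
$\e_c(\Delta_U;U)\ge0$, where $\e_c(f;U)=\e_c(f\one_U)$.
The next lemma says that negative values of $\Delta_U$ can
cancel no more than half of the positive ones. We write $y_\pm=\max(\pm y,0)$.

\begin{lemma}\label{lem:iso}
For $c>1$ and nonempty increasing $U$,
$$\e_c\bigl((\Delta_U)_+;U\bigr)\le2\,\e_c(\Delta_U;U).$$
\end{lemma}
\begin{proof}
This is proved in the appendix.
\end{proof}

Let $B_j=H_j\cap\{S=1\}$ be the set where $H_j$ occurs alone, and define $w_j\in[0,\infty]$ by
\begin{align}\label{eq:w}
e^{-w_j}=\bigl(\pr(B_j)P_j^{t-1}/\mu^t\bigr)^s.
\end{align}
Terms with $w_j=\infty$ count as zero below.

\begin{lemma}\label{lem:alone}
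In every $\theta$-bounded problem,
$$\sum_{j}e^{-w_j}\le1\qquad\text{and}\qquad\sum_{j}\sqrt{w_j}\,e^{-w_j}\le C.$$
\end{lemma}
\begin{proof}
This is proved in the appendix.
\end{proof}

\begin{corollary}\label{cor:order}
If the $J\ge2$ events of a $\theta$-bounded problem are put in a uniformly random order, then
$\e\bigl(\sum_jz_j^{1/t}\bigr)\le C\,R_t(J)^{1/t}$.
\end{corollary}
\begin{proof}
Write $c_0=ts>1$. Fix $j\ge2$ and condition on which events occupy the first $j$ positions.
They form a $\theta$-bounded problem whose union has probability at most $\mu$, and the
event in position $j$ is uniformly distributed among them. Within this smaller problem
that event occurs alone with probability $Q_j$. Let $W$ be its exponent~\eqref{eq:w} in the
smaller problem. Then $z_j^{1/t}\le e^{-W/c_0}$, and Lemma~\ref{lem:alone} gives
$$\e(e^{-W})\le1/j,\qquad\e(\sqrt We^{-W})\le C/j.$$
Put $L=(\log j)/2$. By Jensen's inequality,
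$$\e(e^{-W/c_0};W\ge L)\le\e(e^{-W};W\ge L)^{1/c_0}\le C\bigl(j\sqrt{\log j}\,\bigr)^{-1/c_0}.$$
The other part is of smaller order:
$$\e(e^{-W/c_0};W<L)\le e^{(1-1/c_0)L}/j=j^{-1/c_0}j^{-(1-1/c_0)/2}.$$
Finally $z_1\le1$, and because $1/c_0<1$,
$$1+\sum_{j=2}^J\bigl(j\sqrt{\log j}\,\bigr)^{-1/c_0}\le CJ^{1-1/c_0}(\log J)^{-1/(2c_0)}=C\,R_t(J)^{1/t}.$$
\end{proof}

Some ordering does at least as well as the average. Using it in~\eqref{eq:neyman}
proves the upper bound in~\eqref{eq:sharp}.

\section{Lower bounds}\label{sec:lower}

\subsection{$k$-out-of-$d$ systems}\label{sec:kofd}

Let $x_1,\dots,x_d$ be independent Bernoulli$(\theta)$ variables, and let the system fail
when $\sum_ix_i\ge k$, where $1\le k<d$. There is one event for each set of $k$ components,
so $J=\binom dk$ and $P_j=\theta^k$. The set $A=\{S=1\}$ consists of the points with
$\sum_ix_i=k$. For every $j$,
$$q_j(A)=r:=(1-\theta)^{d-k}.$$
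It follows that $\pr(A)=r\bar\mu$, and that $q_\alpha(A)=r$ whatever the weights are.
H\"older's inequality gives
$r\bar\mu=\e_{q_\alpha}(Y_\alpha\one_A)\le\mu M_t(\alpha)^{1/t}r^{1-1/t}$. Therefore
\begin{align}\label{eq:low}
M_t(\alpha)\ge r(\bar\mu/\mu)^t\ge J^t\theta^{tk}(1-\theta)^{d-k}
=J^{t-1/s}\biggl[\binom dk\lambda^k(1-\lambda)^{d-k}\biggr]^{1/s},
\end{align}
where $\lambda=\theta^{ts}$, so that $1-\lambda=(1-\theta)^s$.

Choose $k=\lceil\lambda d\rceil$ and call the number of events $J_d$.
By Stirling's formula, the bracket in~\eqref{eq:low} has order $d^{-1/2}$ and $\log J_d$ has order $d$.
For large $d$ the right side of~\eqref{eq:low} is thus at least $R_t(J_d)/C$.
The ratio $J_{d+1}/J_d$ is either $(d+1)/(k+1)$ or $(d+1)/(d+1-k)$, and these are bounded.
Every large $J$ then has some $J_d\in[J/C,J]$, and $M_t^*(J)\ge M_t^*(J_d)\ge R_t(J)/C$.
The finitely many smaller $J$ are covered by $M_t\ge1$.

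To make the union rare, add $N$ new Bernoulli$(\theta)$ components to every cut set.
That multiplies $\mu$ and each $P_j$ by $\theta^N$, and changes neither $r$ nor $\bar\mu/\mu$.
The proof of Theorem~\ref{thm:main} is now complete.
For the variance with fair bits, these systems have $k/d\to\phi^{-2}\doteq0.382$.

\subsection{Other estimators}

The same systems defeat many estimators besides~\eqref{eq:est}.
Consider a procedure that makes $n$ draws $\bsx_i\sim q_{j_i}$, choosing each $j_i$
from the earlier draws and its own random numbers, and then returns $\hat\mu$.
Call it \emph{distribution-free} if it has the following property. For every distribution
$\tilde p$ with $\tilde p(H_j)=P_j$ for all $j$, running the same procedure on draws from
$\tilde p(\,\cdot\mid H_{j_i})$ gives an unbiased estimate of $\tilde p(H)$.

The procedure may be tuned with full knowledge of $p$. The class contains~\eqref{eq:est},
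stratified sampling of the sets $H_j\setminus H_{1:(j-1)}$ from the $q_j$, and the
weighting heuristics of \cite{vg} applied to the $q_j$. It also allows the mixture control
variates of \cite{oz} with fixed coefficients, and weights that are updated between draws.

\begin{theorem}\label{thm:cr}
Suppose that $0<\mu<1$ and that $q_j(S=1)=r\in(0,1)$ for every $j$.
Then every distribution-free estimator with $n$ draws has
$$\var(\hat\mu)\ge\frac r{1-r}\,\frac{(\bar\mu-\mu)^2}n.$$
\end{theorem}
\begin{proof}
We use the Cram\'er--Rao argument. Let $g=\one\{S=1\}-r$ on $H$, and off $H$ let $g$ be the
constant that makes $\e(g)=0$. Under each $q_j$, the function $g$ has mean $0$ and
variance $r(1-r)$. For small $|\eta|$, the distribution $\tilde p=p(1+\eta g)$ therefore has
$\tilde p(H_j)=P_j$ and conditional distributions $q_j(1+\eta g)$.
Since $\pr(S=1)=r\bar\mu$, unbiasedness under $\tilde p$ says that
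$$\e\Bigl(\hat\mu\prod_{i=1}^n(1+\eta g(\bsx_i))\Bigr)=\tilde p(H)=\mu+\eta r(\bar\mu-\mu).$$
Matching coefficients of $\eta$ gives $\e(\hat\mu Z)=r(\bar\mu-\mu)$ for $Z=\sum_ig(\bsx_i)$.
The terms of $Z$ are martingale differences, so $\e(Z)=0$ and $\e(Z^2)=nr(1-r)$.
The Cauchy--Schwarz inequality for $\e((\hat\mu-\mu)Z)$ finishes the proof.
\end{proof}

\begin{corollary}\label{cor:minimax}
(a) For fixed $\theta\in(0,1)$ and all large $J$, some $\theta$-bounded problem with at most $J$
events has $n\,\cv^2\ge R_2(J)/C$ for every distribution-free estimator.

(b) For every $J\ge2$, some $J/(J+1)$-bounded problem with $J$ events has
$n\,\cv^2\ge(J+J^{-1}-2)/4$ for every distribution-free estimator.
\end{corollary}
\begin{proof}
For (a), the systems of Section~\ref{sec:kofd} have $r(\bar\mu/\mu)^2\ge R_2(J)/C$.
This tends to infinity, so eventually $\bar\mu-\mu\ge\bar\mu/2$, and Theorem~\ref{thm:cr} gives the claim.
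For (b), take $d=J$, $k=J-1$ and $\theta=J/(J+1)$. Then $r/(1-r)=1/J$,
$\mu=2\theta^J<1$ and $\bar\mu=(J+1)\theta^J$. Theorem~\ref{thm:cr} gives
$n\,\cv^2\ge(J-1)^2/(4J)$.
\end{proof}

Part (b) matches~\eqref{eq:omc} exactly. Independence of the inputs therefore brings no
worst case gain unless $\theta$ is restricted too.

\begin{remark}
Corollary~\ref{cor:minimax} still holds if defensive draws from the input distribution itself
are allowed. Under $p$, the function $g$ has mean zero and variance at most $\mu/(1-\mu)$.
Adding common components to the cut sets brings this below $r(1-r)$, and then
$\e(Z^2)\le nr(1-r)$, which is all that the proof needs.
\end{remark}

\section{Discussion}\label{sec:discussion}

The linear growth in~\eqref{eq:omc} has two sources in the model~\eqref{eq:model}.
One is uneven overlap among the events, which reweighting repairs.
The other is the presence of prescribed values with probability near one, which
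no distribution-free estimator repairs. With both removed, the rate~\eqref{eq:rate} remains.

These results concern variance per draw. Evaluating $Y_\alpha$ takes $J$ event tests, and
we do not claim a better running time than the $O(J/\epsilon^2)$ tests of \cite{klm}.
The lower bounds do not cover methods whose unbiasedness relies on more of $p$ than the $P_j$.
Indeed the failure probability of a $k$-out-of-$d$ system is a binomial tail that can
be computed directly.

We have not found the best constant in~\eqref{eq:sharp}, and we do not know whether
$k$-out-of-$d$ systems are exactly extremal. The cut sets of a graph form a more special
family than those allowed here, and their worst case exponent could be smaller.

\section*{Appendix: Proofs}

In the first two proofs we write $\bsx=(x_1,\bsx')$ and drop the coordinate index from
$\theta_{1v}$ and $\lambda_{1v}$. The sections of $U$ at $x_1=v$ and at $x_1=*$ are $U_v$ and $U_*$.
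They are increasing, and $U_*\subseteq U_v$. Sums over $v$ run through $V_1$.

\subsection*{Proof of Lemma~\ref{lem:thin}}

There is nothing to prove for $c=1$, so let $c>1$ and $a=a(c)\in(0,1)$. We first check that
\begin{align}\label{eq:scalar}
y^c\le1-(1-y)^a,\qquad0\le y\le\theta.
\end{align}
The function $D(y)=1-(1-y)^a-y^c$ vanishes at $0$, $\theta$ and $1$.
In $(0,1)$, its derivative vanishes only where $y^{c-1}(1-y)^{1-a}=a/c$. That happens at most
twice, because the left side is strictly log concave. By Rolle's theorem $D$ has no other zero in
$[0,1]$. Since $D'(0)=a>0$, we get~\eqref{eq:scalar}.

Both claims have the form $\pr_c(U)\le F(\pr_1(U))$, with $F(y)=y^c$ or $F(y)=1-(1-y)^a$.
Each $F$ is convex and increasing on $[0,1]$, with $F(0)=0$ and $F(1)=1$.
We use induction on $d$. For $d=0$ the two probabilities are both $0$ or both $1$.

For the inductive step, put $m=\pr_1(U_*)$ and $\delta_v=\pr_1(U_v)-m\ge0$, so that
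$\pr_1(U)=m+\sum_v\theta_v\delta_v$. The function $f(y)=F(m+y)-F(m)$ is convex on $[0,1-m]$
with $f(0)=0$, and hence superadditive. We claim that
\begin{align}\label{eq:scale}
f(\eta\delta)\ge\eta^cf(\delta),\qquad0<\eta\le\theta,\quad0\le\delta\le1-m.
\end{align}
For the first $F$, the bound $m+\eta y\ge\eta(m+y)$ gives
$$f(\eta\delta)=\int_0^\delta c\eta(m+\eta y)^{c-1}\rd y\ge\eta^cf(\delta).$$
For the second $F$, put $b=1-m-\delta\ge0$. Since $a<1$,
$$f(\delta)-f(\eta\delta)=\int_0^\delta a(1-\eta)\bigl(b+(1-\eta)y\bigr)^{a-1}\rd y\le(1-\eta)^af(\delta),$$
and~\eqref{eq:scale} follows from~\eqref{eq:scalar}.
Now apply the inductive hypothesis to each section, then~\eqref{eq:scale}, and then superadditivity:
$$\pr_c(U)\le F(m)+\sum_v\theta_v^cf(\delta_v)\le F(m)+\sum_vf(\theta_v\delta_v)\le F(\pr_1(U)).$$
\qed

\subsection*{Proof of Lemma~\ref{lem:iso}}

Let $\psi(y)=\min(y,2y)=2y-y_+=y-y_-$. The claim is that $\e_c(\psi(\Delta_U);U)\ge0$.
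We use induction on $d$, noting that $\Delta_U=0$ when $d=0$.

Put $m=m_*=\pr_c(U_*)$, $m_v=\pr_c(U_v)=m+\delta_v$, and
$\bar m=\pr_c(U)=m+\sum_v\lambda_v\delta_v$. For $\bsx\in U$ we have
$\Delta_U(\bsx)=\Delta_{U_{x_1}}(\bsx')+\xi(\bsx)$, where
$$\xi(\bsx)=\begin{cases}
\log(\bar m/m_{x_1}),&\bsx'\in U_*,\\
\log(\bar m/(\lambda_vm_v)),&x_1=v\ \text{and}\ \bsx'\in U_v\setminus U_*.
\end{cases}$$
The second case is the one in which the first coordinate is pivotal.
The function $\psi$ is superadditive, and the inductive hypothesis applies to every nonempty
section. So it is enough to show that
\begin{align}\label{eq:xi}
\e_c(\xi_-;U)\le\e_c(\xi;U).
\end{align}
If $m=0$, then only the second case occurs and $\bar m\ge\lambda_vm_v$. Thus $\xi\ge0$
and~\eqref{eq:xi} holds. Suppose then that $m>0$, and let $b_v=m+\lambda_v\delta_v\in(0,\bar m]$.

Given $\bsx'\in U_*$, the coordinate $x_1$ has its unconditional distribution, under which
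$m_{x_1}$ has mean $\bar m$. By Jensen's inequality, the first case contributes a nonnegative
amount to $\e_c(\xi;U)$. The second case, for a given $v$, has probability $\lambda_v\delta_v$, and there
$$\xi\ge\log\frac{b_v}{\lambda_vm_v}\ge1-\frac{\lambda_vm_v}{b_v}=\frac{(1-\lambda_v)m}{b_v}\ge0.$$
Consequently
\begin{align}\label{eq:both}
\e_c(\xi;U)\ge\sum_v\frac{\lambda_v(1-\lambda_v)m\delta_v}{b_v}.
\end{align}
Because $\bar m\ge m$, a negative $\xi$ requires $\bsx'\in U_*$ and $x_1=v$ for some $v\in V_1$.
That has probability $\lambda_vm$, and there
$$-\xi\le\log\frac{m_v}{b_v}\le\frac{m_v}{b_v}-1=\frac{(1-\lambda_v)\delta_v}{b_v}.$$
So $\e_c(\xi_-;U)$ is at most the right side of~\eqref{eq:both}, which proves~\eqref{eq:xi}.
\qed

\subsection*{Proof of Lemma~\ref{lem:alone}}

All sums here are over those $j$ with $\pr(B_j)>0$. Put $c_0=ts>1$ and $c_1=2c_0$, and define
$$\ell_j=\log\frac\mu{P_j}\ge0,\qquad\rho_j=\log\frac{P_j}{\pr(B_j)}\ge0,\qquad
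\varphi_j(c)=c\ell_j+a(c)\rho_j.$$
Then $w_j=\varphi_j(c_0)=c_0\ell_j+s\rho_j$. Equation~\eqref{eq:cell}, with $u$ consisting of
all indices but $j$, says that
\begin{align}\label{eq:Bj}
\pr_c(B_j)\ge\mu^ce^{-\varphi_j(c)}.
\end{align}
The $B_j$ are disjoint subsets of $H$, and $\pr_c(H)\le\mu^c$. Hence
\begin{align}\label{eq:pointwise}
\sum_je^{-\varphi_j(c)}\le1,\qquad c\ge1.
\end{align}
The case $c=c_0$ is the first claim.

Next we prove an integrated bound with an extra factor of $\ell_j$.
Define the smooth function $G$ by $\pr_c(H)=\mu^ce^{-cG(c)}$. It has $G(1)=0$, and $G\ge0$ by
Lemma~\ref{lem:thin}. The probability $\pr_c(H)$ is affine in each $\lambda_{iv}$, with
$$\lambda_{iv}\frac{\partial\pr_c(H)}{\partial\lambda_{iv}}=\pr_c(\bsx\in H,\ x_i=v,\ i\text{ is pivotal}).$$
Also $c\,\mathrm{d}\lambda_{iv}/\mathrm{d}c=\lambda_{iv}\log\lambda_{iv}$. The chain rule gives
$$-c\,\frac{\mathrm{d}}{\mathrm{d}c}\pr_c(H)=\e_c(h_H;H),\qquad c>1,$$
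which is a form of the formula of \cite{russo}. In terms of $G$, it is
$$\e_c(\Delta_H;H)=c^2G'(c)\,\pr_c(H).$$
In particular $G'\ge0$, by Lemma~\ref{lem:iso}.

At a point of $B_j$, the pivotal coordinates are exactly those in $I_j$.
There $h_H=c\log(1/P_j)$ and $\Delta_H=c(\ell_j-G(c))$. Lemma~\ref{lem:iso} now yields
$$\sum_jc\,(\ell_j-G)\,\pr_c(B_j)\le\e_c\bigl((\Delta_H)_+;H\bigr)\le2c^2G'\,\pr_c(H).$$
Using $\sum_j\pr_c(B_j)\le\pr_c(H)$ and~\eqref{eq:Bj}, we get for $1<c\le c_1$ that
$$\sum_j\ell_je^{-\varphi_j(c)}\le(2cG'+G)e^{-cG}\le2c_1G'e^{-G}+1.$$
The integral of $G'e^{-G}$ over $[1,c_1]$ is at most $1$, and so
\begin{align}\label{eq:integrated}
\sum_j\ell_j\int_1^{c_1}e^{-\varphi_j(c)}\rd c\le3c_1.
\end{align}

Define $\kappa\in(0,1/4)$ by $a(c_1)=(1-4\kappa)s$. We split the indices into three groups.
Those with $w_j\le1$ contribute at most $1$ to $\sum_j\sqrt{w_j}e^{-w_j}$, by the first claim.

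The second group has $w_j>1$ and $c_0\ell_j\le\kappa w_j$. For these indices,
$$\varphi_j(c_1)=2c_0\ell_j+(1-4\kappa)s\rho_j\le(1-2\kappa)w_j.$$
Therefore $\sqrt{w_j}e^{-w_j}\le\sqrt{w_j}e^{-2\kappa w_j}e^{-\varphi_j(c_1)}\le Ce^{-\varphi_j(c_1)}$.
By~\eqref{eq:pointwise}, this group contributes at most $C$.

The third group has $w_j>1$ and $c_0\ell_j>\kappa w_j$.
On $[1,c_1]$ we have $|\varphi_j''|=|a''|\rho_j\le Cw_j$.
Both intervals of length $(c_0-1)/\sqrt{w_j}$ with an endpoint at $c_0$ lie in $[1,c_1]$.
On one of them $\varphi_j'(c_0)(c-c_0)\le0$, and there Taylor's theorem gives $\varphi_j(c)\le w_j+C$.
It follows that
$$\ell_j\int_1^{c_1}e^{-\varphi_j(c)}\rd c\ge\frac{\kappa w_j}{c_0}\,\frac{c_0-1}{\sqrt{w_j}}\,e^{-w_j-C}
\ge\frac{\sqrt{w_j}\,e^{-w_j}}C.$$
By~\eqref{eq:integrated}, this group also contributes at most $C$.
\qed

\subsection*{Proof of Theorem~\ref{thm:fixed}}

For $c>1$, the value $t=c/a(c)$ has root $s=a(c)$. As $c$ decreases to $1$, so does $t$, and
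$$\frac{t-1/s}{t-1}=\frac{c-1}{c-a(c)}\to\frac1{1-a'(1)}=\beta,
\quad\text{because}\quad a'(1)=-\frac{\theta\log\theta}{(1-\theta)\log(1-\theta)}.$$
Given $b>\beta$, fix $t\in(1,2]$ with $t-1/s<b(t-1)$. By~\eqref{eq:clean}, there are weights with
$M_t(\alpha)\le2J^{t-1/s}$. \cite{vbe} show that $\e|\sum_iX_i|^t\le2\sum_i\e|X_i|^t$ for independent
$X_i$ of mean zero and $1\le t\le2$. Also $|y-1|^t\le y^t+1$ for $y\ge0$. Thus for $n\ge J^b$,
$$\e|\hat\mu_\alpha/\mu-1|^t\le4M_t(\alpha)n^{1-t}\le8J^{t-1/s-b(t-1)}\to0.$$

For the converse we use a truncation argument like that of \cite{cd}.
Take the $k$-out-of-$d$ system with $k=\lceil\theta d\rceil$ and let $d\to\infty$.
Then $\mu\to1/2$ and $\log J\sim-d(\theta\log\theta+(1-\theta)\log(1-\theta))$.
Let $A'=\{k\le\sum_ix_i\le k+d^{2/3}\}$. Chebyshev's inequality gives $\pr(H\setminus A')\to0$.
For every $j$,
$$q_j(A')=\pr\bigl(\mathrm{Bin}(d-k,\theta)\le d^{2/3}\bigr)
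\le(1-\theta)^{d-k}e^{O(d^{2/3}\log d)}=J^{-\beta+o(1)}.$$
The same bound holds for every $q_\alpha$. If $n\le J^b$ with $b<\beta$, then with probability
tending to one no draw lands in $A'$. In that case $\hat\mu_\alpha$ equals
$n^{-1}\sum_iY_\alpha(\bsx_i)\one\{\bsx_i\notin A'\}$. This nonnegative variable has mean
$\pr(H\setminus A')=o(\mu)$, and Markov's inequality completes the proof.
\qed

\subsection*{Proof of Theorem~\ref{thm:pilot}}

A trial in step 2 produces $\bsx$ with probability $p(\bsx)S(\bsx)/\bar\mu$.
Given $\bsx$, the point is kept with probability $1/S(\bsx)$, and the expected number of tests is
$(J+1)/(S(\bsx)+1)\le J/S(\bsx)$. So the kept points are independent draws from $p(\,\cdot\mid H)$.
A trial succeeds with probability $\mu/\bar\mu\ge1/J$ and takes at most $J\mu/\bar\mu$ tests on average.
By Wald's identity, step 2 uses at most $KJ$ draws and $KJ$ tests in expectation.
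Step 3 uses at most $KJ$ more tests.

Now condition on the order from step 1. Then $N_j\sim\mathrm{Bin}(K,\pi_j)$ with $\pi_j=Q_j/\mu$.
By~\eqref{eq:firsthit}, $M_2(\alpha)\le\sum_jz_j/\alpha_j$, where $z_j=\pi_jP_j/\mu$.
Indices with $\pi_j=0$ have $z_j=N_j=0$, and we omit them from all sums.

We have $\e(1/N_j;N_j>0)\le2\,\e(1/(N_j+1))\le2/(K\pi_j)$. The Cauchy--Schwarz inequality then gives
$\e(\sqrt{N_k/N_j};N_j>0)\le\sqrt{2\pi_k/\pi_j}$, and hence
$$\sum_jz_j\,\e(1/\alpha_j;N_j>0)\le2\sum_{j,k}z_j\sqrt{\frac{2P_k\pi_k}{P_j\pi_j}}
=2\sqrt2\,\Bigl(\sum_j\sqrt{z_j}\Bigr)^2.$$
Next, $\pr(N_j=0)\le e^{-K\pi_j}\le(K\pi_j)^{\sigma-1}$. Since $a(1+\sigma)=\sigma$,
equation~\eqref{eq:sum} at $c=1+\sigma$ says that $\sum_j\pi_j^\sigma P_j/\mu\le1$. Therefore
$$\sum_jz_j\,\e(1/\alpha_j;N_j=0)\le2JK^{\sigma-1}\sum_j\frac{\pi_j^\sigma P_j}\mu\le2JK^{\sigma-1}.$$
By Jensen's inequality, the conditional expectation of $M_2(\alpha)^{1/2}$ is at most
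$$2^{3/4}\sum_j\sqrt{z_j}+(2JK^{\sigma-1})^{1/2}.$$
Averaging over the order, and using Corollary~\ref{cor:order} with $t=2$, gives the result.
\qed

\end{document}
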